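# A Short Proof for the Fastest Mixing Markov Chain on a Path

Claude

*Autonomous unpublished manuscript*

Boyd, Diaconis, Sun, and Xiao [1] proved that among the symmetric Markov chains on a path, the second-largest eigenvalue modulus is smallest when every edge is crossed with probability 1/2. This settled a conjecture from [2]. Here we give a simpler, self-contained proof, based on the fact that two numbers with a given sum have the least sum of squares when they are equal. The argument also shows that the optimal chain is unique.

Number the nodes of the path $1,\ldots,n$, where $n\ge 2$, and let edge $k$ join node $k$ to node $k+1$. A symmetric chain on the path, with holding allowed, is described by a symmetric stochastic tridiagonal matrix $P$. Writing $p_k=P_{k,k+1}$, we have

$$(Px)_k=x_k+p_{k-1}(x_{k-1}-x_k)+p_k(x_{k+1}-x_k), \tag{1}$$

where at each end of the path the term for the missing edge is left out.

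Let $1=\lambda_1\ge\lambda_2\ge\cdots\ge\lambda_n$ be the eigenvalues of $P$, with $\lambda_1$ belonging to the all-ones vector $\mathbf 1$. The speed of mixing is measured by

$$\mu(P)=\max\{|\lambda_2|,\ldots,|\lambda_n|\}.$$

Expanding $x$ in an orthonormal basis of eigenvectors that begins with $\mathbf 1/\sqrt n$ shows that, in the Euclidean norm,

$$\|Px\|\le\mu(P)\,\|x\|\qquad\text{whenever }\mathbf 1^Tx=0. \tag{2}$$

The theorem of [1] says that the least possible value of $\mu(P)$ is $\cos(\pi/n)$, and that it is attained by the matrix with every $p_k$ equal to 1/2:

$$P^\star=\begin{bmatrix}1/2&1/2&&&\\ 1/2&0&1/2&&\\ &\ddots&\ddots&\ddots&\\ &&1/2&0&1/2\\ &&&1/2&1/2\end{bmatrix}.$$

We know of three earlier routes to this result. The proof in [1] quotes the eigenvectors of $P^\star$, exhibits a dual feasible point for a semidefinite program, and checks its feasibility by trigonometric identities and inequalities. Jafarizadeh [5] drops the sign constraints on $P$ and solves the complementary slackness equations by induction along the path. Fill and Kahn [3] prove a stronger statement about distributions at finite times. Their comparison of $P^2$ with $(P^\star)^2$ on monotone vectors, extended to all even powers, also yields the eigenvalue bound [3, sec. 4.2 and Remark 3.5]. The proof below simply applies (2) to two vectors. It needs no duality, induction, or stochastic monotonicity, and it evaluates no trigonometric sum, not even the norms of the two vectors. One cosine identity supplies both these vectors and the spectrum of $P^\star$.

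Several ingredients have precedents, the closest being in [3]. Case (a) of [3, sec. 4.2] is our Lemma 1 for the indicator vector of an initial segment. Also, [3, Lemma 4.4(b)] notes that the distribution of the optimal chain, started at an end, is always paired in the sense defined below. The sum and difference of our two vectors are the eigenvectors for $\pm\cos(\pi/n)$, from which the dual solution in [5] is built. Relating two extreme eigenvectors through an odd–even splitting is an older idea, used by Forsythe and Straus [4] for optimal diagonal scaling. We do not rely on any of these results.

The idea is easiest to see in the load balancing picture of [1]. Think of $x_k$ as the load at node $k$, so that by (1) edge $k$ carries the fraction $p_k$ of the difference between the loads at its ends. Call $x$ *paired* if $x_k=x_{k+1}$ on every odd-numbered edge $k$, or on every even-numbered edge $k$. For a paired load every other edge is idle, so for one step the path falls apart into pieces with at most two nodes. On two nodes nothing beats sharing the load evenly, and this is what $P^\star$ does. It then remains to find paired loads that even $P^\star$ balances slowly.

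The two lemmas carry out these two steps.

**Lemma 1.** *If $P$ is a symmetric stochastic tridiagonal matrix and $x$ is paired, then*

$$\|Px\|\ge\|P^\star x\|,$$

*with equality only if $p_k=1/2$ on every edge with $x_k\ne x_{k+1}$.*

*Proof.* The edges with $x_k\ne x_{k+1}$ all have the same parity, so no two of them share a node. By (1), the values $a\neq b$ at the ends of such an edge become

$$a+p_k(b-a),\qquad b-p_k(b-a),$$

and entries of $x$ that lie on no such edge are unchanged. The two new values have sum $a+b$, whatever $p_k$ is. Hence the sum of their squares is least exactly when they are equal, that is, when $p_k=1/2$. □

**Lemma 2.** *Let $\theta$ be an integer multiple of $\pi/n$, and put $c_m=\cos m\theta$. The paired vectors*

$$\begin{aligned}u&=(c_0,\ c_2,\ c_2,\ c_4,\ c_4,\ c_6,\ \ldots),\\ v&=(c_1,\ c_1,\ c_3,\ c_3,\ c_5,\ c_5,\ \ldots),\end{aligned}$$

*each cut off after $n$ entries, satisfy*

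$$P^\star u=(\cos\theta)\,v,\qquad P^\star v=(\cos\theta)\,u. \tag{3}$$

*Proof.* The number $c_m$ occupies positions $m$ and $m+1$, in $u$ if $m$ is even and in $v$ if $m$ is odd. Use this rule to fill positions $0$ and $n+1$ as well. Since $c_{-1}=c_1$ and $c_{n+1}=c_{n-1}$, both extended vectors satisfy $x_0=x_1$ and $x_{n+1}=x_n$. So for $x=u$ and $x=v$ the formula

$$(P^\star x)_k=(x_{k-1}+x_{k+1})/2$$

holds at every node, including the two ends. If one vector has $c_m$ in position $k$, then the other has $c_{m-1}$ in position $k-1$ and $c_{m+1}$ in position $k+1$. Thus (3) is the identity $(c_{m-1}+c_{m+1})/2=(\cos\theta)\,c_m$. □

**Theorem.** *Let $n\ge2$. Every $n\times n$ symmetric stochastic tridiagonal matrix $P$ satisfies*

$$\mu(P)\ge\mu(P^\star)=\cos(\pi/n),$$

*with equality only for $P=P^\star$.*

*Proof.* Take $\theta=j\pi/n$ in Lemma 2, for $j=0,\ldots,n-1$. The vector $u+v$ has first entry $1+\cos\theta\ne0$, and by (3) it is an eigenvector of $P^\star$ with eigenvalue $\cos(j\pi/n)$. These $n$ numbers are distinct, so they form the whole spectrum, and $\mu(P^\star)=\cos(\pi/n)$.

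Now fix $\theta=\pi/n$. Multiplying (3) by $\mathbf 1^T$ gives $\mathbf 1^Tu=(\cos\theta)\mathbf 1^Tv$ and $\mathbf 1^Tv=(\cos\theta)\mathbf 1^Tu$. As $0\le\cos\theta<1$, both sums vanish. Using (2), Lemma 1, and (3) in turn, we get

$$\mu(P)\bigl(\|u\|+\|v\|\bigr)\ \ge\ \|Pu\|+\|Pv\|\ \ge\ \|P^\star u\|+\|P^\star v\|\ =\ \cos(\pi/n)\bigl(\|v\|+\|u\|\bigr).$$

Since $u\ne0$, this proves that $\mu(P)\ge\cos(\pi/n)$, which completes the result of [1].

If $\mu(P)=\cos(\pi/n)$, then equality holds in Lemma 1 for both $u$ and $v$. At the ends of any edge $k$, one of these vectors takes the values $c_{k-1}$ and $c_{k+1}$, which differ because the cosine is strictly decreasing on $[0,\pi]$. Hence $p_k=1/2$ for every $k$. □

The signs of the entries of $P$ played no part. The theorem and its proof therefore also cover the setting of [5], in which $P$ is any real symmetric tridiagonal matrix with $P\mathbf 1=\mathbf 1$, and $\mu(P)$ is the largest modulus of an eigenvalue of $P$ on the subspace orthogonal to $\mathbf 1$.
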